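# Many-class learning from weak labels via message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly supervised classification asks for an accurate classifier when the training samples carry only unreliable annotations, such as noisy labels, lists of candidates, or the scores of a weak teacher. We study this problem for $n$ samples from a mixture of $K\to\infty$ Gaussians in $\mathbb R^d$, with random means of norm about $\Delta$. For every weak annotation mechanism that treats the classes symmetrically, we find a computational threshold $\lambda^*$ for the signal-to-noise ratio $\lambda=n\Delta^4/(dK(K-1))$, including its constant. Above $\lambda^*$, a message passing algorithm attains vanishing test error in time $ndK\,\mathrm{polylog}(K)$. Below $\lambda^*$, every predictor of degree $d^{\Omega(1)}$ in the features has asymptotically trivial squared error, however it uses the annotations.

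The threshold can be evaluated explicitly. For fixed $\lambda<1$, noisy labels must be correct with probability $\sqrt{(e^{\lambda-1}/\lambda-1)/K}$. Among annotations with the same $\chi^2$-information, diffuse ones are the most useful and a few clean labels are the least useful. For one and the same teacher, soft labels can lower the threshold by a factor polynomial in $K$ while hard labels leave it unchanged.

## 1 Introduction

Learning from *weak labels* includes learning under heavy label noise [23], from candidate lists [7], and from the outputs of a weaker model [6, 14]. In each case the learner hopes that the cluster structure of the features will make up for the poor annotations. A standard model of this situation is
$$X_i=\mu_{y_i}+Z_i,\qquad W_i\sim P(\cdot\mid y_i),\qquad i=1,\dots,n.\tag{1}$$
The classes $y_i$ are uniform on $[K]$, the noise vectors $Z_i$ are $\mathcal N(0,I_d)$, the means $\mu_1,\dots,\mu_K$ are $\mathcal N(0,\frac{\Delta^2}{d}I_d)$, and all of these are independent. Given $y_i$, the weak label $W_i$ is independent of everything else. The learner observes the pairs $(X_i,W_i)$ and knows $\Delta$ and the channel $P$.

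Let $\pi^W\in\mathbb R^K$ be the posterior distribution of $y$ given $W$. We assume that the channel is *symmetric*, meaning that the law of $\pi^W$ is invariant under permutations of the coordinates. Let $(X_0,y_0)$ be a fresh sample from the same mixture. We use the following notions of success and failure.

- A classifier $\hat y$ *learns* if its test error, the probability that $\hat y(X_0)\ne y_0$ given the means and the training data, tends to zero in probability.
- A *degree-$D$ predictor* is an $\mathbb R^K$-valued polynomial $f$ of degree at most $D$ in $(X_0,\dots,X_n)$, whose coefficients are arbitrary functions of $(W_1,\dots,W_n)$. Such predictors *fail* if all of them satisfy $\mathbb E\|f-e_{y_0}\|^2\ge1-o(1)$. The zero predictor has risk $1$.

Two parameters govern the problem:
$$\lambda=\frac{n\Delta^4}{dK(K-1)},\qquad \chi=K\,\mathbb E\|\pi^W\|^2-1.\tag{2}$$
The first is the signal-to-noise ratio of the features. The second is the $\chi^2$-information between a class and its weak label, which ranges from $0$ for no labels to $K-1$ for clean labels. We let $d\to\infty$ and assume, for a fixed $c>0$, that
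$$K\to\infty,\qquad \Delta^2/\log K\to\infty,\qquad K\Delta^2\le d^{1/2-c},\tag{3}$$
$$\Omega(1)\le\chi\le o(K/\log K).\tag{4}$$
Under (3) the Bayes error vanishes. Under (4) the annotations are informative but weak.

Without labels, clustering is believed to be computationally hard for $\lambda<1$, although it is statistically possible far below this value [10, 11, 18]. The question addressed here is how much supervision, and of what kind, makes this hard phase easy. We answer it for every symmetric channel, with an algorithm and a low-degree converse that agree up to a factor $1+o(1)$ in the sample size.

**Notation.** Let $e_a$ be the standard basis vectors of $\mathbb R^K$, $u=\mathbf 1/K$, and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. Put $b=\Delta/\sqrt d$ and write $[\mu_1,\dots,\mu_K]=bV$, so the rows $V_j$ of $V$ are standard Gaussian vectors. For a matrix, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute entry. Constants $C$ may change from line to line. They depend only on the fixed slack $\epsilon$ and the constants in (3) and (4).

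### 1.1 Algorithm and main results

Suppose that a sample comes with its weak label and with a vector of scores $H_x=xe_y+\sqrt x\,G$, where $G\sim\mathcal N(0,I_K)$ is independent of $(y,W)$. The posterior of its class is $\pi(W,H_x)$, where
$$\pi(W,h)_a=\frac{\pi^W_ae^{h_a}}{\sum_{a'}\pi^W_{a'}e^{h_{a'}}}.$$
Define
$$F(x)=K\,\mathbb E\|\pi(W,H_x)\|^2-1,\qquad \lambda^*=\max_{0\le x\le5\log K}\frac{x}{F(x)}.\tag{5}$$
Note that $F(0)=\chi$.

The heuristic behind (5) is as follows. If every training sample has scores of quality $x$, we can estimate the means by posterior-weighted averages. Correlating the samples with these estimates gives new scores of quality about $\lambda F(x)$. Started from zero, this *state evolution* passes $5\log K$ exactly when $\lambda>\lambda^*$, and scores of that quality identify the class.

Reusing the data creates dependence, which the heuristic ignores. Hajek, Wu and Xu [13] remove such dependence from a final voting step by withholding one block of indices at a time. We apply this device recursively, to samples and coordinates at once.

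**Algorithm 1** (Message passing with recursive withholding)

1. Input: the data and $\epsilon\in(0,1)$. Set $T=\lceil4\epsilon^{-1}\log\log K\rceil$, $B=\lceil10T/\epsilon\rceil$ and $\rho_t=(B-T+t)/B$. Split the samples into $B$ equal blocks, and do the same with the coordinates.
2. Set $x_0=0$ and
$$q_t=\frac{\rho_t\lambda F(x_{t-1})}{\Delta^2},\qquad x_t=\frac{\rho_t\Delta^2q_t}{1+q_t}.\tag{6}$$
Let $t^*$ be the first $t$ with $x_t\ge5\log K$.
3. Call $(I,J)$ a *$t$-pair* if $I$ is a union of $\rho_tB$ sample blocks and $J$ is a union of $\rho_tB$ coordinate blocks. For $t=0,\dots,t^*$ and every $t$-pair, compute $\Theta_t(I,J)\in\mathbb R^{J\times K}$. Take $\Theta_0=0$. For $t\ge1$ and all blocks $I'\subset I$, $J'\subset J$, put
$$p_{i\to J'}=\pi\big(W_i,\ \Theta_{t-1}(I\setminus I',J\setminus J')^\top X_{i,J\setminus J'}\big),\qquad i\in I'.$$
For $j\in J'$, row $j$ of $\Theta_t(I,J)$ is
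$$\frac{b^2}{1+q_t}\sum_{i\in I}X_{ij}\,(p_{i\to J'}-u).$$
4. For a fixed $t^*$-pair $(I,J)$, return $\hat y(X_0)=\arg\max_a(\Theta_{t^*}(I,J)^\top X_{0,J})_a$.

We assume that $B$ divides $n$ and $d$. Discarding the remainders changes $\lambda$ and $\Delta$ by factors $1-o(1)$, which the proof absorbs.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and assume (3) and (4). If $\lambda\ge(1+\epsilon)\lambda^*$, then with probability tending to one, Algorithm 1 has test error at most $K^{-1/5}$. Given the numbers $q_t$, which do not depend on the data, it uses $ndK(\log K)^{O(1/\epsilon^2)}$ arithmetic operations and exponentiations.*

The next theorem is the matching converse.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, assume (3) and (4), and let $D=\lfloor d/(K\Delta^4\log d)\rfloor$. If $\lambda\le(1-\epsilon)\lambda^*$, then for large $d$ every degree-$D$ predictor satisfies*
$$\mathbb E\|f-e_{y_0}\|^2\ \ge\ 1-\frac{14(1+\chi)\log K}{K}=1-o(1).$$

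By (3), $D\ge d^c$ for large $d$. If $K$ and $\Delta$ are $d^{o(1)}$, then $D=d^{1-o(1)}$.

To evaluate $\lambda^*$, let $\lambda_-(\chi)$ and $\lambda_+(\chi)$ be the solutions in $(0,1)$ of
$$(1+\chi)\lambda_-e^{1-\lambda_-}=1,\qquad \chi\lambda_+=\log(1/\lambda_+)-1+\lambda_+ .$$
Put $\tau=\mathbb E\|\pi^W\|_3^3/\mathbb E\|\pi^W\|_2^2$. We call the channel *diffuse* if $\tau=o(1/\log^2K)$. This holds, for example, if no class ever has posterior probability above $1/\log^3K$.

**Theorem 3.** *Let $K\to\infty$ and assume (4).*

1. *Every symmetric channel has $\lambda^*\ge\lambda_-(\chi)$. Diffuse channels have $\lambda^*=(1+o(1))\lambda_-(\chi)$.*
2. *If $\chi\le K^{1/3}$, every symmetric channel has $\lambda^*\le(1+o(1))\lambda_+(\chi)$. Asymptotic equality holds for the channel that reveals the true class with probability $\chi/(K-1)$ and otherwise reveals nothing.*

As $\chi\to\infty$, we have $\lambda_-\sim1/(e\chi)$ and $\lambda_+\sim(\log\chi)/\chi$. The two differ because the algorithm can sharpen a vague label, whereas it cannot improve a clean one. For fixed $\lambda<1$, the three theorems give the following critical amounts of supervision.

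| Weak label | $\chi$ | Critical value |
|---|---|---|
| Correct with probability $\alpha$, otherwise a uniform wrong class | $\frac{(K\alpha-1)^2}{K-1}$ | $K\alpha^2=e^{\lambda-1}/\lambda-1$ |
| The true class among $m-1$ uniform decoys | $K/m-1$ | $m/K=\lambda e^{1-\lambda}$ |
| Teacher scores $H_s$ | $e^s-1+o(1)$ | $s=\log(1/\lambda)-1+\lambda$ |
| The true class with probability $\delta$, otherwise nothing | $\delta(K-1)$ | $\lambda\delta K=\log(1/\lambda)-1+\lambda$ |

The results also separate distillation from soft labels and from hard labels.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and assume (3). Suppose a teacher has scores $H_s$ with $s=\frac16\log K$.*

1. *If $W=H_s$, then Algorithm 1 (run with slack $\epsilon/2$) learns when $\lambda\ge(1+\epsilon)K^{-1/6}/e$.*
2. *If $W=\arg\max_a(H_s)_a$, then predictors of the degree in Theorem 2 fail when $\lambda\le1-\epsilon$.*

### 1.2 Comparison with information-theoretic and spectral limits

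The covariance of a sample has $K-1$ spikes of size about $\Delta^2/K$, so $\lambda=1$ is the spectral threshold [2, 18]. Both $\lambda_-$ and $\lambda_+$ tend to $1$ as $\chi\to0$. In particular, noisy labels of accuracy $o(K^{-1/2})$ do not move the low-degree barrier below the spectral threshold, even when their accuracy is far above the chance level $1/K$ (see the proof of Corollary 1).

With unlimited computation, exact $K$-means clusters most of the training set without labels once $\Delta^2\gtrsim\log K+\sqrt{dK\log K/n}$ [10]. Under (3) this means $\lambda\gtrsim(\log K)/K$. Since $\lambda^*\ge1/(e(1+\chi))$, our threshold exceeds this value by an unbounded factor throughout (4).

### 1.3 Comparison with earlier work on partial supervision

For fixed $K$ and no labels, the state evolution appears in [18]. For sparse block models, Kanade, Mossel and Schramm [16] showed that any fixed fraction of revealed labels helps below the Kesten–Stigum threshold once there are enough communities. Zhang, Moore and Zdeborová [27] studied the resulting transition by the cavity method.

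For two Gaussian classes, the semi-supervised Bayes risk is computed in [17], and retraining on noisy labels is analyzed through approximate message passing (AMP) in [15]. The computational benefit of supervision for two classes with sparse means is studied in [1, 26]. To our knowledge, no sharp computational threshold was known for weak supervision with a growing number of classes.

The recursion $x\mapsto\lambda e^x$ and its critical value $1/e$ were found for hidden cliques and submatrices in [8, 13]. Our recursion for diffuse labels, $x\mapsto\lambda((1+\chi)e^x-1)$, takes that form as $\chi\to\infty$.

### 1.4 Computational barriers

Low-degree lower bounds for estimation were introduced by Schramm and Wein [24]. Sohn and Wein [25] made them sharp by expanding in the underlying independent variables. Such bounds are proved for unsupervised Gaussian mixtures in [10, 11]. For rank-one matrix estimation, the optimality of AMP among polynomials was established for constant degree in [20], for growing degree in [19], and for degree $o(n)$ in [12].

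Lemma 5 below is a statement of the last kind, and we claim no novelty for its rank-one case. Here we need a non-asymptotic version that allows polynomially growing rank and arbitrary side information. We prove it by a direct induction.

Theorem 2 is unconditional, but it concerns polynomial predictors under squared loss. It is evidence of computational hardness and does not rule out all polynomial-time algorithms; see [5] for limits of the low-degree heuristic. We do not show that Algorithm 1 is itself approximated by a low-degree polynomial.

## 2 Properties of the state evolution

Write $\pi=\pi(W,H_x)$. The covariance of $\pi$ is permutation invariant, annihilates $\mathbf 1$, and has trace $F(x)/K$. Since $\pi=\mathbb E[e_y\mid W,H_x]$, it follows that
$$\mathbb E[(\pi-u)e_y^\top]=\mathbb E[(\pi-u)(\pi-u)^\top]=\frac{F(x)}{K(K-1)}\,\Pi.\tag{7}$$
We also use a standard identity for Gaussian channels [9, 22]. If $s$ is a bounded random vector and $\mathcal O_x=(W,\,xs+\sqrt xG)$, with $G$ independent of $(s,W)$, then
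$$\frac{d}{dx}\,\mathbb E\big\|\mathbb E[s\mid\mathcal O_x]\big\|^2=\mathbb E\big\|\mathrm{Cov}(s\mid\mathcal O_x)\big\|_{\rm F}^2.\tag{8}$$
Let $F_0$ denote the function $F$ in the absence of weak labels.

**Lemma 1.** *For every symmetric channel and all $x,z\ge0$:*

*(a) $F$ is continuous and nondecreasing, and $1+F(x+z)\le e^z(1+F(x))$.*

*(b) $1+F(x)\ge(1+\chi)e^x(1-\tau e^{2x})$. In particular, $1+F_0(x)\ge e^x(1-e^{2x}/K)$.*

*(c) $F(x)\ge\chi+F_0(x)\big(1-\frac{2\chi}{K-1}\big)$.*

*Proof.* (a) The posterior covariance of $e_y$ satisfies $0\preceq\mathrm{diag}(\pi)-\pi\pi^\top\preceq\mathrm{diag}(\pi)$, so its Frobenius norm is at most $\|\pi\|$. By (8), $0\le F'\le1+F$.

(b) Let $L_a=\exp((H_x)_a-x/2)$ and $v=\pi_y^WL_y$. Given $(y,W)$, the $L_a$ are independent, with $\mathbb EL_a=1$ for $a\ne y$, $\mathbb EL_y=e^x$ and $\mathbb EL_y^2=e^{3x}$. Jensen's inequality in $(L_a)_{a\ne y}$ gives
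$$\mathbb E\|\pi\|^2=\mathbb E\pi_y\ge\mathbb E\frac v{v+1}\ge\mathbb E[v-v^2]=e^x\,\mathbb E\|\pi^W\|_2^2-e^{3x}\,\mathbb E\|\pi^W\|_3^3.$$
Multiply by $K$. Without weak labels, $\chi=0$ and $\tau=1/K$.

(c) Let $g=\pi^W-u$ and $g'=\mathbb E[e_y\mid H_x]-u$, which are independent given $y$. By (7), their conditional means are $\frac{\chi}{K-1}(e_y-u)$ and $\frac{F_0(x)}{K-1}(e_y-u)$. Hence $\mathbb E\langle g,g'\rangle=\frac{\chi F_0(x)}{K(K-1)}$. Expanding $\mathbb E\|\pi-u-g-g'\|^2\ge0$ yields
$$\frac{F(x)}K\ge2\,\mathbb E\langle g+g',e_y-u\rangle-\mathbb E\|g+g'\|^2=\frac{\chi+F_0(x)}K-2\,\mathbb E\langle g,g'\rangle.\qquad\square$$

We record some consequences under (4). Parts (b) and (c) give
$$F(x)\ge(1-o(1))(\chi+e^x-1)\quad\text{uniformly for }0\le x\le0.4\log K.\tag{9}$$
By monotonicity,
$$x/F(x)=O(K^{-0.4}\log K)\quad\text{for }0.4\log K\le x\le5\log K.\tag{10}$$
Thus $\lambda^*\le1+o(1)$. Taking $x=1$ in (5) and using (a) gives $\lambda^*\ge1/(e(1+\chi))$. So there is a constant $c_1>0$ such that any maximizer $x^*$ in (5) satisfies
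$$x^*=\lambda^*F(x^*)\ge\lambda^*\chi\ge c_1,\qquad F(x^*)\le5e(1+\chi)\log K.\tag{11}$$

**Lemma 2.** *Under the assumptions of Theorem 1, for large $d$ we have $t^*\le T$, and $x_t\ge c_1$ for $1\le t\le t^*$.*

*Proof.* Suppose $t\le T$ and $x_0,\dots,x_t<5\log K$. Then $q_t=o(1)$, because $\Delta^2/\log K\to\infty$. Also $\rho_t^2(1+\epsilon)\ge(1-\epsilon/10)^2(1+\epsilon)\ge1+0.6\epsilon$. By (5), (6) and (11),
$$x_t=(1-o(1))\rho_t^2\lambda F(x_{t-1})\ge(1+\epsilon/2)\lambda^*F(x_{t-1})\ge(1+\epsilon/2)\max\{x_{t-1},c_1\}.$$
If this continued up to $t=T$, we would have $x_T\ge c_1e^{0.4\epsilon T}\ge c_1(\log K)^{1.6}>5\log K$, a contradiction. The lower bound on $x_t$ follows from the display for $t<t^*$ and from the definition for $t=t^*$. $\square$

## 3 Proof of algorithm correctness

The entries of the matrix in (7) are polynomially small in $K$, so errors must be controlled multiplicatively. The first lemma does this for a small perturbation of the law of the scores.

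**Lemma 3.** *Given $(y,W)$, let $h\sim\mathcal N(Ae_y,\Sigma)$, where $\|A-x\Pi\|_\infty\le\delta$ and $\|\Sigma-x\Pi\|_\infty\le\delta$. For every monomial $g$ of degree at most two with coefficient one,*
$$e^{-14\delta}\,\mathbb E[g(\pi(W,H_x))\mid y,W]\le\mathbb E[g(\pi(W,h))\mid y,W]\le e^{14\delta}\,\mathbb E[g(\pi(W,H_x))\mid y,W].$$

*Proof.* Adding a multiple of $\mathbf 1$ to the scores does not change $\pi$, so we may replace $H_x$ by $\Pi H_x\sim\mathcal N(x\Pi e_y,x\Pi)$. Write $p=\pi(W,h)$ and $g=\prod_ap_a^{m_a}$, with $m=\sum_am_a\le2$. Differentiating in $h$ gives
$$\partial_ag=(m_a-mp_a)g,\qquad \partial_a\partial_{a'}g=\big[(m_a-mp_a)(m_{a'}-mp_{a'})-mp_a(\mathbf 1_{\{a=a'\}}-p_{a'})\big]g.$$
Hence $\sum_a|\partial_ag|\le4g$ and $\sum_{a,a'}|\partial_a\partial_{a'}g|\le20g$. Interpolate linearly between the two means and between the two covariances. By the Gaussian interpolation formula, the derivative of $\mathbb Eg$ along this path is at most $(4+\frac{20}2)\delta\,\mathbb Eg$ in absolute value. Integrating gives the claim. $\square$

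The next lemma justifies the state evolution. Put $\zeta=\Delta^2\sqrt{B(\log d)/d}$ and $\eta_t=(C_0\log K)^t\zeta$, where $C_0$ is a sufficiently large constant. Since $T$ and $B$ are $O(\log\log K)$, assumption (3) gives
$$K\eta_{T+1}\le d^{-c+o(1)}.\tag{12}$$

**Lemma 4.** *Under the assumptions of Theorem 1, with probability tending to one, for all $t\le t^*$ and all $t$-pairs the matrix $\Theta=\Theta_t(I,J)$ satisfies*
$$\|b\,\Theta^\top V_J-x_t\Pi\|_\infty\le\eta_tx_t,\qquad \|\Theta^\top\Theta-x_t\Pi\|_\infty\le\eta_tx_t.\tag{13}$$

*Proof.* The claim is trivial for $t=0$. Fix a $t$-pair with $t\ge1$. We show that, except with probability $d^{-1}$, (13) holds for this pair whenever it holds for the $(t-1)$-pairs used to compute it. There are at most $4^B=d^{o(1)}$ pairs in all, so a union bound then finishes the proof.

By construction, $\Theta_t(I,J)$ depends only on $X_{IJ}$ and $W_I$. Let $\psi=F(x_{t-1})/(K(K-1))$, so that $q_t=b^2|I|\psi$.

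*Messages from samples.* Fix blocks $I'\subset I$ and $J'\subset J$. Condition on $V$ and on $\Theta'=\Theta_{t-1}(I\setminus I',J\setminus J')$, and suppose that $\Theta'$ satisfies (13). The triples $(y_i,W_i,Z_i)$, $i\in I'$, remain independent with their original law. The scores of these samples satisfy the hypothesis of Lemma 3 with $x=x_{t-1}$ and $\delta=5\eta_{t-1}\log K=o(1)$.

Write $p_i=p_{i\to J'}$. The ideal posterior $\pi=\pi(W,H_{x_{t-1}})$ satisfies $\mathbb E\pi_a=1/K$ and
$$\mathbb E[\pi_a\mathbf 1_{\{y=a'\}}]=\mathbb E[\pi_a\pi_{a'}]\le\frac{1+F(x_{t-1})}{K^2}\le C\psi,$$
where the last step uses $F\ge\chi=\Omega(1)$. By Lemma 3 and (7), the expectations of $(p_i-u)e_{y_i}^\top$ and $(p_i-u)(p_i-u)^\top$ are therefore entrywise within $C\delta\psi$ of $\psi\Pi$.

Each entry in row $a$ of these two random matrices is bounded by one and has second moment at most $\mathbb E(p_{ia}-1/K)^2\le C\psi$. By (11), $|I'|\psi\ge c_1d/(B\Delta^4)$. Bernstein's inequality shows that the average of any one entry over $I'$ is within $C\zeta\psi$ of its mean, except with probability $d^{-5}$.

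Take a union bound over entries and blocks, and average over $I'$. The matrices
$$\hat A=\frac1{|I|\psi}\sum_{i\in I}(p_i-u)e_{y_i}^\top,\qquad \hat\Sigma=\frac1{|I|\psi}\sum_{i\in I}(p_i-u)(p_i-u)^\top$$
are then entrywise within $\eta'=C\eta_{t-1}\log K$ of $\Pi$. By (12), $K\eta'\le1$, so
$$\|\hat A\hat A^\top-\Pi\|_\infty\le4\eta'+K\eta'^2\le5\eta'.$$

*Messages from coordinates.* Now condition on all classes, all weak labels, and all entries of $V$ and $Z$ outside the coordinate block $J'$. This fixes the $p_i$, $\hat A$ and $\hat\Sigma$. Let $\theta_j$ be row $j$ of $\Theta$. The pairs $(\theta_j,bV_j)$, $j\in J'$, are i.i.d. centered Gaussian. Substituting $X_{ij}=b\langle e_{y_i},V_j\rangle+Z_{ij}$ and using (6), we get
$$|J|\,\mathbb E[\theta_j\,bV_j^\top]=x_t\hat A,\qquad |J|\,\mathbb E[\theta_j\theta_j^\top]=x_t\,\frac{q_t\hat A\hat A^\top+\hat\Sigma}{1+q_t}.$$
Both matrices are entrywise within $5\eta'x_t$ of $x_t\Pi$. In particular, each entry of $\theta_j$ has variance at most $Cx_t/d$.

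Apply Bernstein's inequality for products of Gaussians to each entry within each block, with failure probability $d^{-5}$, and add the deviations of the at most $B$ blocks. The total deviation is at most $Cb\sqrt{x_tB\log d}$ for $b\,\Theta^\top V_J$, and at most $Cx_t\sqrt{B(\log d)/d}$ for $\Theta^\top\Theta$. Since $x_t\ge c_1$ and $\Delta\ge1$, both are at most $C\zeta x_t$.

Finally, $5\eta'+C\zeta\le\eta_t$ if $C_0$ is large enough. The total failure probability is $O(B^2K^2d^{-5})\le d^{-1}$. $\square$

*Proof of Theorem 1.* Condition on the means and the training data, and suppose (13) holds. For a test point of class $y_0$ and any $a\ne y_0$, the score of $y_0$ minus the score of $a$ is Gaussian. Its mean is at least $(1-2\eta_{t^*})x_{t^*}$ and its variance is at most $(2+4\eta_{t^*})x_{t^*}$. A union bound shows that the test error is at most
$$K\exp\big(-(1-o(1))x_{t^*}/4\big)\le K^{-1/4+o(1)}.$$
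There are at most $4^B=(\log K)^{O(1/\epsilon^2)}$ pairs, and each costs $O(BndK)$ operations. $\square$

## 4 Proof of the low-degree converse

We first prove a bound for a general bipartite model. There are two sides, indexed by $\sigma\in\{1,2\}$, and $\bar\sigma$ denotes the side opposite to $\sigma$. Each vertex $i$ on side $\sigma$ carries a vector $s_i\in\mathbb R^r$ with $\|s_i\|^2\le R_\sigma$, together with side information $W_i$. The pairs $(s_i,W_i)$ are independent, and identically distributed within each side. For $i$ and $j$ on opposite sides we observe
$$X_{ij}=b\langle s_i,s_j\rangle+Z_{ij},$$
with independent standard Gaussian noise.

An *$x$-observation* of $s_i$ is $xs_i+\sqrt xG_i$, with $G_i$ a fresh standard Gaussian vector. We use two elementary facts, both of which allow auxiliary randomness.

- An $(x+x')$-observation is equivalent to an $x$-observation together with an independent $x'$-observation, because their sum is sufficient.
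- If $M^\top M\preceq xI$, then $Ms_i$ plus standard Gaussian noise can be generated from an $x$-observation. Apply $M/x$ and add Gaussian noise of covariance $I-MM^\top/x$.

Let $s_i'$ be an independent draw from the posterior of $s_i$ given $W_i$ and an $x$-observation. For an integer $D\ge1$, define the overlap
$$O_\sigma(x)=\Big(\mathbb E\Big\|\sum_{i\text{ on side }\sigma}s_is_i'^\top\Big\|^D\Big)^{1/D}.$$
Fix $\gamma\in(0,1)$ and $z_1,z_2>0$, and put
$$\delta_\sigma=\frac{b^2R_{\bar\sigma}}{1-\gamma},\qquad z_\sigma^+=z_\sigma+(D+1)\delta_\sigma.$$
Let $A$ be a set of vertices on side $\sigma$ and let $\Phi$ be a bounded function of $s_A$. We write $\|\Phi\|_*$ for the $L^2$ norm of the conditional expectation of $\Phi$ given $W_A$ and $z_\sigma^+$-observations of the vectors in $A$. Equivalently, $\|\Phi\|_*^2=\mathbb E[\Phi(s_A)\Phi(s_A')]$, with the draws $s_i'$ taken at $x=z_\sigma^+$.

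**Lemma 5.** *Suppose that*
$$b^2O_{\bar\sigma}(z_{\bar\sigma}^+)\le\gamma z_\sigma\qquad\text{for }\sigma=1,2.\tag{14}$$
*Let $f\in L^2$ be a polynomial of degree at most $D$ in $X$, with coefficients depending on the side information. Then every bounded function $\Phi$ of a single $s_i$ satisfies $|\mathbb E[f\Phi]|\le\|f\|_{L^2}\|\Phi\|_*$.*

*Proof.* We prove a stronger statement. A *level-$t$ instance* keeps a subset of the vertices on each side. It gives each kept vertex $i$ on side $\sigma$ the side information $U_i$, consisting of $W_i$ and a $t\delta_\sigma$-observation. A *degree-$m$ statistic* is a square-integrable polynomial of degree at most $m$ in the entries of $X$ between kept vertices. Its coefficients may depend on the $U_i$ and on independent auxiliary randomness.

*Claim.* Let $f$ be a degree-$m$ statistic of a level-$t$ instance, and let $A$ be a set of kept vertices on one side, with $t+|A|+m\le D+1$. Then $|\mathbb E[f\Phi(s_A)]|\le\|f\|_{L^2}\|\Phi\|_*$ for all bounded $\Phi$.

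The lemma is the case $t=0$, $|A|=1$. If $A$ is empty, the claim is the Cauchy–Schwarz inequality. This covers $t=D+1$, and we proceed by downward induction on $t$. By truncation we may assume that $f$ has bounded coefficients.

Let $A\ne\emptyset$ lie on side $\sigma$. Let $J$ be the set of kept vertices on the other side, and let $S\in\mathbb R^{J\times r}$ have rows $s_j$. With $L=I_A\otimes S$, the observations incident to $A$ are $X_A=bLs_A+Z_A$.

We use Hermite expansions in tensor form. A square-integrable function $g$ of a standard Gaussian vector has symmetric $k$-tensors $g_k$ as coefficients, and $\mathbb E[gh]=\sum_k\langle g_k,h_k\rangle$. For a polynomial, $g_k=\mathbb E[\nabla^kg]/\sqrt{k!}$.

*Step 1: expanding $f$.* Split $Z_A=\sqrt{1-\gamma}\,Z'+\sqrt\gamma\,Z''$ into independent parts, and put $X_A'=bLs_A+\sqrt{1-\gamma}\,Z'$. The Hermite coefficients of $f$ with respect to $Z''$ are
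$$f_k=\gamma^{k/2}\,\mathbb E_{Z''}[\nabla_{X_A}^kf]/\sqrt{k!},\qquad\text{and}\qquad\sum_{k\le m}\mathbb E\|f_k\|^2=\|f\|_{L^2}^2.$$
Here and below, tensors carry the Euclidean norm. Each entry of $f_k$ is a polynomial of degree at most $m-k$ in $X_A'$ and the other entries of $X$.

*Step 2: inserting a Gaussian channel.* Let $\mathcal G$ be generated by all the $U_i$, the auxiliary randomness, the vectors outside $A$, and the noise outside $Z_A$. Given $\mathcal G$, the law of $s_A$ is its law given $U_A$.

Let $Q(w)$ be the average of $f$ over $Z_A$ when $X_A$ is replaced by $bLw+Z_A$. This is a polynomial in $w$ with $\mathcal G$-measurable coefficients. Gaussian smoothing is invertible on polynomials of degree at most $m$. Hence there is another such polynomial $\tilde Q$ with $\mathbb E_G\tilde Q(w+G/\sqrt{z_\sigma})=Q(w)$, where $G$ is a fresh standard Gaussian vector.

Put $\xi=s_A+G/\sqrt{z_\sigma}$ and $g=\mathbb E[\Phi\mid U_A,\xi]=\mathbb E[\Phi\mid\mathcal G,\xi]$. Then
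$$\mathbb E[f\Phi]=\mathbb E[Q(s_A)\Phi]=\mathbb E[\tilde Q(\xi)\Phi]=\mathbb E[\tilde Q(\xi)g].$$
Expand both factors in $G$, holding $s_A$ and $\mathcal G$ fixed. The coefficients $g_k$ of $g$ depend only on $(s_A,U_A)$. Since $t\delta_\sigma+z_\sigma\le z_\sigma^+$,
$$\sum_k\mathbb E\|g_k\|^2=\mathbb Eg^2\le\|\Phi\|_*^2.$$
The $k$th coefficient of $\tilde Q(\xi)$ is $z_\sigma^{-k/2}\nabla^kQ(s_A)/\sqrt{k!}$, and $\nabla^kQ(s_A)=b^k(L^\top)^{\otimes k}\mathbb E_{Z_A}[\nabla^k_{X_A}f]$ by the chain rule. Therefore
$$\mathbb E[f\Phi]=\sum_{k=0}^m\Big(\frac{b^2}{\gamma z_\sigma}\Big)^{k/2}\,\mathbb E\big\langle L^{\otimes k}g_k,\ f_k\big\rangle.\tag{15}$$

*Step 3: applying the induction hypothesis.* Condition on $(s_A,U_A)$, which fixes $g_k$. Each entry $\Psi$ of $L^{\otimes k}g_k$ is a bounded function of at most $k$ of the vectors $s_j$, $j\in J$. Moreover,
$$\frac{b^2}{1-\gamma}\sum_{i\in A}s_is_i^\top\preceq|A|\delta_{\bar\sigma}I,$$
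so $X_A'$ can be generated from $|A|\delta_{\bar\sigma}$-observations of the $s_j$. Each entry of $f_k$ is thus a degree-$(m-k)$ statistic of the level-$(t+|A|)$ instance obtained by deleting $A$. Since $(t+|A|)+k+(m-k)\le D+1$, the induction hypothesis applies entry by entry. With the Cauchy–Schwarz inequality it gives
$$\big|\mathbb E[\langle L^{\otimes k}g_k,f_k\rangle\mid s_A,U_A]\big|\le\Big(\sum_\Psi\|\Psi\|_*^2\Big)^{1/2}\,\mathbb E\big[\|f_k\|^2\mid s_A,U_A\big]^{1/2}.$$
Enlarging $J$ to the whole side only adds nonnegative terms to the sum over $\Psi$. After this enlargement, let $S'$ have rows $s_j'$. Since $k\le D$,
$$\sum_\Psi\|\Psi\|_*^2\le\big\langle g_k,\ \mathbb E\big[(I_A\otimes S^\top S')^{\otimes k}\big]g_k\big\rangle\le O_{\bar\sigma}(z_{\bar\sigma}^+)^k\,\|g_k\|^2.$$
By (14), the $k$th term of (15) is at most $(\mathbb E\|g_k\|^2)^{1/2}(\mathbb E\|f_k\|^2)^{1/2}$ in absolute value. Summing over $k$ with the Cauchy–Schwarz inequality proves the claim. $\square$

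*Proof of Theorem 2.* Give the test point a weak label too, and count it as one more sample. This only helps the predictor, and it increases $\lambda$ by $\Delta^4/(dK(K-1))=o(\lambda^*)$. From now on $n$ includes the test point, so $\lambda\le(1-\epsilon+o(1))\lambda^*$.

Write
$$X_{ij}=b\langle e_{y_i}-u,\Pi V_j\rangle+b\langle u,V_j\rangle+Z_{ij}.$$
The variables $\langle u,V_j\rangle$ are independent of the other terms and of the weak labels. We condition on them and subtract the middle term, which preserves degrees.

We also condition on the event that $\|\Pi V_j\|^2\le2K+9\log d$ for all $j$. The bound $\mathbb P\{\chi_r^2>2r+3t\}\le e^{-t}$ shows that this event has probability at least $1-d^{-2}$. Because the loss is nonnegative, the original risk is at least $1-d^{-2}$ times the conditional risk.

We are now in the setting of Lemma 5, in the space $\mathbf 1^\perp$ of dimension $K-1$. Side 1 consists of the samples, with $s_i=e_{y_i}-u$ and $R_1=1$. Side 2 consists of the coordinates, with truncated Gaussian vectors, no side information, and $R_2=2K+9\log d$.

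Let $\kappa=\Delta^4/d$. For large $d$ we have $K\le D\le d$ and $\kappa KD\le1/\log d$. Appendix A shows that
$$O_1(x)\le\frac{nF(x)}{K(K-1)}+C\sqrt{nD/K}+CD,\qquad O_2(x)\le dx+C\sqrt{dD}.\tag{16}$$
Choose
$$\gamma=1-\epsilon/4,\qquad z_1=x^*,\qquad z_2=\gamma^2x^*/\Delta^2.$$
Then $z_1^+-z_1=O(D\Delta^2R_2/d)=o(1)$ and $\Delta^2(z_2^+-z_2)=O(\kappa D)=o(1)$. By Lemma 1(a) and (4), $F(z_1^+)=(1+o(1))F(x^*)$.

We now check (14), using $x^*\ge c_1$. For $\sigma=1$,
$$b^2O_2(z_2^+)\le\Delta^2z_2^++C\sqrt{\kappa D}=\gamma^2x^*+o(1)\le\gamma z_1.$$
For $\sigma=2$, use $\lambda=O(1)$ and $\gamma^3\ge1-3\epsilon/4$ to get
$$\Delta^2b^2O_1(z_1^+)\le\lambda F(z_1^+)+C\sqrt{\lambda\kappa KD}+C\kappa D\le(1-\epsilon+o(1))x^*\le\gamma^3x^*=\Delta^2\gamma z_2.$$

Apply Lemma 5 to coordinate $f_a$ of the predictor and to $\Phi_a=\mathbf 1_{\{y_0=a\}}$. We may assume $f_a\in L^2$, since the risk is infinite otherwise. This gives
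$$\mathbb E(f_a-\Phi_a)^2\ge\mathbb E\Phi_a^2-2\|f_a\|_{L^2}\|\Phi_a\|_*+\|f_a\|_{L^2}^2\ge\frac1K-\|\Phi_a\|_*^2.$$
Summing over $a$ bounds the conditional risk below by $1-(1+F(z_1^+))/K$. The theorem follows from (11) and $5e<14$. $\square$

## 5 Explicit thresholds

*Proof of Theorem 3.* The first-order conditions show that
$$\lambda_-=\max_{x\ge0}\frac{x}{(1+\chi)e^x-1},\qquad\lambda_+=\max_{x\ge0}\frac x{\chi+e^x-1},$$
with maximizers $1-\lambda_-$ and $\log(1/\lambda_+)$. In particular $\lambda_+\ge\lambda_-\ge1/(e(1+\chi))$, and both maximizers lie in $[0,5\log K]$.

(Part 1) Lemma 1(a) gives $F(x)\le(1+\chi)e^x-1$, so $\lambda^*\ge\lambda_-$. For a diffuse channel, put $x_\tau=\frac12\log\frac1{2\tau}$ and apply Lemma 1(b) on three ranges.

- For $x\le5$, we have $F(x)\ge(1-o(1))((1+\chi)e^x-1)$, so $x/F(x)\le(1+o(1))\lambda_-$.
- For $5\le x\le x_\tau$, we have $F(x)\ge(1+\chi)e^x/4$, so $x/F(x)\le20e^{-5}/(1+\chi)\le\lambda_-$.
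- For $x_\tau\le x\le5\log K$, monotonicity gives $x/F(x)\le20\sqrt{2\tau}\,(\log K)/(1+\chi)=o(\lambda_-)$.

(Part 2) The upper bound follows from (9) and (10), since $\lambda_+=\Omega(K^{-1/3})$. If the class is revealed with probability $\delta=\chi/(K-1)$, then $F(x)=\chi+(1-\delta)F_0(x)\le\chi+e^x-1$. Hence $\lambda^*\ge\lambda_+$. $\square$

Near their critical values, the first two channels in the table are diffuse, because they have $\tau\le\alpha$ and $\tau=1/m$ respectively.

For a teacher with $s\le\frac16\log K$, Lemma 1(a,b) gives $1+\chi=1+F_0(s)=(1+o(1))e^s$. Define $L_a$ as in the proof of Lemma 1, with $x=s$. By convexity,
$$\mathbb E\|\pi^W\|_3^3=\mathbb E(\pi^W_y)^2\le\mathbb EL_y^2\cdot\mathbb E\Big(\sum_{a\ne y}L_a\Big)^{-2}\le\frac{e^{3s}\cdot e^{3s}}{(K-1)^2}.$$
Thus $\tau\le(1+o(1))e^{5s}/K=O(K^{-1/6})$, and this channel is diffuse as well.

*Proof of Corollary 1.* (Soft labels) By the preceding paragraph and Theorem 3, $\lambda^*=(1+o(1))K^{-1/6}/e$. Apply Theorem 1.

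(Hard labels) By symmetry, the hard label is a uniformly noisy label with some accuracy $\alpha\ge1/K$. Put $v=1.41\sqrt{\log K}$. Then
$$\alpha\le\mathbb P\{\sqrt s+G_y\ge v\}+\mathbb P\Big\{\max_{a\ne y}G_a<v\Big\}.$$
The first term is $o(K^{-1/2})$ because $1.41-1/\sqrt6>1$. The second is at most $\exp(-K^{\Omega(1)})$ because $1.41^2<2$. Hence $\chi=(K\alpha-1)^2/(K-1)\to0$.

Now consider any symmetric channel with $\chi\to0$. Supplement each weak label with independent scores $H_z$, for a small fixed $z>0$. This only helps the predictor. By Lemma 1, the $\chi^2$-information of the new channel tends to $e^z-1$, so (4) holds. By Theorem 3, its threshold is at least $1-\epsilon/2$ if $z$ is small enough. Since $1-\epsilon\le(1-\epsilon/2)^2$, Theorem 2 applies with slack $\epsilon/2$. $\square$

## A Moments of the overlaps

We prove (16). Recall that $K\le D\le d$.

*Samples.* An $x$-observation of $e_y-u$ is equivalent to $H_x$. By (7), $\mathbb E[s_is_i'^\top]=\frac{F(x)}{K(K-1)}I$ on $\mathbf 1^\perp$. The centered matrices $Y_i=s_is_i'^\top-\mathbb E[s_is_i'^\top]$ are independent and have norm at most $2$. Both $\mathbb E[Y_iY_i^\top]$ and $\mathbb E[Y_i^\top Y_i]$ are dominated by $\mathbb E[s_is_i^\top]=I/K$. The matrix Bernstein inequality [21, Theorem 1.6] gives
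$$\mathbb P\Big\{\Big\|\sum_iY_i\Big\|\ge t\Big\}\le2K\exp\Big(-\frac{t^2/2}{n/K+2t/3}\Big).$$
Integrating this tail, with $D\ge\log K$, gives the bound on $O_1$.

*Coordinates.* The prior is a standard Gaussian restricted to a centered ball. Every posterior is therefore $1$-strongly log-concave on the ball, and by the Brascamp–Lieb inequality [3] its covariance is at most $I$. By (8) and rotation invariance, $\mathbb E[s_js_j'^\top]=\beta I$ with $0\le\beta\le x$.

The densities of $s_j$ and $s_j'$ are at most twice the standard Gaussian density. So for unit vectors $w$ and $w'$, the product $\langle w,s_j\rangle\langle w',s_j'\rangle$ is sub-exponential with an absolute constant. Bernstein's inequality and a union bound over two $1/4$-nets of size at most $9^K$ [4] show that, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_js_js_j'^\top-d\beta I\Big\|\le C\big(\sqrt{d(K+t)}+K+t\big).$$
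Integrating gives the bound on $O_2$.
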